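# THE PRICE OF CHOOSING THE WINDOW IN UNIFORM ESTIMATION OF A DENSITY AND ITS DERIVATIVES BY NONNEGATIVE KERNELS

Claude

*Autonomous unpublished manuscript*

The uniform error of an estimate is compared with the least mean uniform error of a kernel estimate whose window is chosen with knowledge of the density. The kernel is even and nonnegative, and satisfies smoothness and decay conditions. With one window width, or one for each coordinate, the best asymptotic ratio that can be guaranteed for all uniformly continuous densities on $\mathbf R^d$ is exactly 2. If the estimate must itself be a kernel estimate, the ratio 3 can be guaranteed, and this is best possible when each of $d\ge3$ coordinates has its own width. The same holds for any bounded, uniformly continuous derivative. Allowing the window to rotate changes the answer. For continuous densities on the plane vanishing outside a given disc, and the Epanechnikov, biweight or triweight kernel, the infimum of the ratios that arbitrary estimates can guarantee is $2+\sqrt{3/2}-\sqrt{1/2}=2.5176\ldots$.

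*Key words and phrases.* Density estimate, density derivative estimate, uniform error, window width, bandwidth matrix, law of the logarithm.

**1. Introduction.** Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbf R^d$. Given a kernel $\delta$ and an invertible matrix $A$, the *window*, put $\delta_A(x)=|\det A|^{-1}\delta(A^{-1}x)$. Fix a multi-index $\nu$ of order $r\ge0$. The kernel estimate of $g=D^\nu f$ is

$$g_{n,A}(x)=n^{-1}\sum_{l=1}^nD^\nu\delta_A(x-X_l).\tag{1}$$

The window ranges over one of three families $\mathcal A$: the positive multiples of the identity ($\mathcal S$), the positive diagonal matrices ($\mathcal D$), or, when $r=0$, all invertible matrices ($\mathcal F$). Write

$$L_n(A)=\sup_x|g_{n,A}(x)-g(x)|,\qquad M_n=M_n(f)=\inf_{A\in\mathcal A}\mathbb EL_n(A).$$

On the real line, Silverman (1978a) gave conditions on the window for $L_n\to0$, which are also necessary when $r\ge1$, and found the exact size of the random part of the error. Later work includes Stute (1982), Giné and Guillou (2002) and Einmahl and Mason (2005). Silverman (1978b) used such results to choose the window for twice differentiable densities. The question here is how close one can come to $M_n$ when only uniform continuity is assumed.

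For integrated squared error, Stone (1984) showed that the ratio to the best window can be made to tend to 1 for every bounded density. For $L_1$ error, Devroye and Lugosi (1996) obtained the ratio 3. For a finite list of candidates in $L_1$, Bousquet, Kane and Moran (2019) showed that 3 is optimal for selection and 2 for unrestricted estimates. For uniform error, Lepski (2013) proved an oracle inequality in terms of upper bounds for the bias and the random error, without sharp constants. The exact constants of Tsybakov (1998) concern worst cases over Sobolev classes in white noise. The best ratio for uniform error does not appear to have been found before.

Theorem A attains the ratios 2 and 3 almost surely for $\mathcal S$ and $\mathcal D$, under conditions (C1) below and with no condition on the tails of $f$. The same window selector attains the ratio 1 when $g$ is smooth. Theorem B shows that 2 is always optimal, and that 3 is optimal for selection from $\mathcal D$ when $d\ge3$. For $\mathcal S$, and for $\mathcal D$ with $d\le2$, the best ratio for selectors is only shown to lie in $[2,3]$.

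The final section treats $\mathcal F$ in the plane, for compactly supported kernels and densities on a given disc. There are then polynomially many essentially different windows, and searching among them costs as much as the uniform error itself. The constant in Theorem C comes from combining the law of the logarithm with the geometry of crossing ellipses. It is shown to be sharp under a further condition on the kernel.

Several ideas are borrowed. Pairwise comparison on a held-out sample follows Yatracos (1985) and Devroye and Lugosi (1996). Goldenshluger (2009) compares two candidates where they differ most. The passage from lower bounds on the errors to the ratio 2 follows Bousquet, Kane and Moran (2019), and convolutions of two kernels are used by Goldenshluger and Lepski (2011). Hiding a thin ellipse is a detection argument of the kind in Arias-Castro, Donoho and Huo (2005).

The supremum norm is written $\|\cdot\|$, and $|A|$ is the operator norm. Positive constants $c,C$ may change from line to line. An assertion holds *with high probability* (w.h.p.) if, for any prescribed $B$ and suitable constants, it fails with probability at most $n^{-B}$ for large $n$.

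**2. Preliminary results.** The following conditions are assumed throughout.

(C1)
- (a) $\delta$ is an even probability density.
- (b) The derivatives of $\delta$ of orders $0,\ldots,r$ are Lipschitz, and those of orders $0,\ldots,r+1$ are bounded almost everywhere by $C(1+|x|)^{-d-4}$.

Call $f$ *admissible* if $f$ and its distributional derivative $g$ are bounded and uniformly continuous. Only admissible densities are considered. Put

$$b_A=\delta_A*g-g,\qquad\xi_{n,A}=g_{n,A}-\delta_A*g,$$

so that $L_n(A)=\|b_A+\xi_{n,A}\|$ and $\|b_A\|\le\mathbb EL_n(A)$. Put also

$$v=|\det A|,\qquad\sigma=\{\log n/(nv)\}^{1/2},\qquad s=\sigma\prod_ah_a^{-\nu_a},$$

where the $h_a$ are the diagonal entries of $A$, and $s=\sigma$ if $r=0$. Let $\mathcal A_n$ consist of the $A\in\mathcal A$ with $|A|\le1$ and $\sigma\le1$. On $\mathcal A_n$ one has $|A^{-1}|\le n$ and $(n^{-1}\log n)^{1/2}\le\sigma\le s$.

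PROPOSITION 1. *Let $Y_1,\ldots,Y_m$, $m\le n$, be independent and identically distributed in $\mathbf R^d\cup\{\infty\}$. Let $k$ have Lipschitz constant at most $n^a$, with $|k|\le1$, $k(\infty)=0$, and $|k(x)|\le1/n$ for $|x|\ge n^a$. If $\mathbb Ek^2(x-Y_1)\le V$ for all $x$, then, w.h.p. and in expectation,*

$$\sup_x\Big|\sum_l\{k(x-Y_l)-\mathbb Ek(x-Y_l)\}\Big|\le C\{(mV\log n)^{1/2}+\log n\},$$

*where $C$ depends only on $a$, $d$ and $B$.*

PROOF. Put $\rho=n^a$, and call $x$ light if $\Pr[|Y_1-x|\le3\rho]\le n^{-B-3}$. There are at most $n^{B+3}$ disjoint balls of radius $3\rho$ centred at points that are not light. These points therefore have an $n^{-a-1}$-net of polynomial size, and Bernstein's inequality deals with them.

If two of the $Y_l$ are within $\rho$ of one light point, then one lies in the ball of radius $2\rho$ about the other, and this ball has probability at most $n^{-B-3}$. The chance of such a pair is at most $n^{-B-1}$. In its absence, the sum and its mean are at most 2 in absolute value at every light point. The bound in expectation follows because the supremum never exceeds $2n$. ∎

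All functions to which Proposition 1 is applied depend on their parameters with polynomial Lipschitz constants. A net therefore makes the high probability bound uniform in the parameters. In particular, for $A\in\mathcal A_n$, $|A^{-1}A'-I|\le\frac12$ and $n\le n'\le2n$,

$$\|\xi_{n,A}\|\le Cs,\tag{2}$$

$$\|\xi_{n,A}-\xi_{n,A'}\|\le C(|A^{-1}A'-I|+\sigma)s,\tag{3}$$

$$\|\xi_{n,A}-\xi_{n',A}\|\le C\{(n'/n-1)^{1/2}+\sigma\}s.\tag{4}$$

These hold simultaneously w.h.p., and each holds in expectation. The constants depend on $f$ only through $\|f\|$.

The next result concerns the bias. Its telescoping argument is familiar from converse inequalities in approximation theory; see Ditzian and Ivanov (1993).

PROPOSITION 2. (i) *If $u$ is bounded, $m\ge2$ and $|A^{-1}A'-I|\le\varepsilon\le\frac12$, then*

$$\|(\delta_{A'}-\delta_A)*u\|\le C\varepsilon\{\|\delta_A*u-u\|\log m+\|u\|/m\}.$$

(ii) *If $u\ne0$ is continuous and vanishes at infinity, then $\|\delta_A*u-u\|\ge c_u\min(1,|A|^2)$ for all $A$.*

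PROOF. Write $\delta$ as a mixture in which one component $\psi$ is smooth and has finite Fisher information. The information of $\psi^{*k}$ is $O(1/k)$, so $\|\nabla\psi^{*k}\|_1\le Ck^{-1/2}$. Expanding $\delta^{*(m-1)}$ binomially, and differentiating the remaining factor $\delta$ in the term without $\psi$, gives $\|\nabla\delta^{*m}\|_1\le Cm^{-1/2}$. Hence $\|\nabla^2\delta^{*m}\|_1\le C/m$ for $m\ge2$.

In (i) one may take $A=I$. The function $\Delta=\delta_{A'}-\delta$ is even, has integral zero, and satisfies $\int(1+|x|^2)|\Delta|\le C\varepsilon$. Thus $\|\Delta*\delta^{*k}\|_1\le C\varepsilon/(k+1)$. Now convolve $\Delta$ with the identity

$$u=\delta^{*m}*u-\sum_{k=0}^{m-1}\delta^{*k}*(\delta*u-u).$$

For (ii), the gradient bound shows that one marginal of $\delta_A^{*m}$ has density at most $C/(|A|m^{1/2})$. So $\|\delta_A^{*m}*u\|\le\frac12\|u\|$ for $m=\lceil C_u|A|^{-2}\rceil$. For this $m$, telescoping gives $\frac12\|u\|\le m\|\delta_A*u-u\|$. ∎

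The following lower bound holds for all windows at once, and so applies to windows chosen from the data.

PROPOSITION 3. *Let $f_0$ be admissible and $g_0=D^\nu f_0$. There is $c>0$ such that, uniformly over $f$ with $\|f-f_0\|+\|g-g_0\|\le c$, w.h.p.*

$$L_n(A)+2\|g-g_0\|\ge c\min(1,|A|^2+s)\qquad\text{for all }A\in\mathcal A.$$

PROOF. Let $\psi$ be the standard normal density. The function $\psi*g_0=D^\nu\psi*f_0$ vanishes at infinity, and its Fourier transform shows that it is not zero. Also $\psi*\xi_{n,A}$ is the convolution of $\delta_A$ with a centred average which does not involve $A$. Propositions 1 and 2(ii) give, w.h.p. for all $A$,

$$L_n(A)\ge\|\psi*(b_A+\xi_{n,A})\|\ge c\min(1,|A|^2)-2\|g-g_0\|-C(n^{-1}\log n)^{1/2}.\tag{5}$$

Put $\gamma=1/(2r+6)$. If $|A|\le1$ and $v>n^{-\gamma}$, then $|A|^2\ge n^{-2\gamma}$ and $s\le n^{\gamma(r+1/2)}(n^{-1}\log n)^{1/2}=o(|A|^2)$. Thus (5) suffices in this case, and also when $|A|$ exceeds a small constant $c_1$. In the remaining case it is enough to prove $L_n(A)\ge c\min(1,s)$, since a large multiple of this can be added to (5).

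If $\sigma\le1$, put $A'=A$ and $T=0$. Otherwise increase the singular values of $A$ to obtain $A'$ with $|A'|\le c_1$ and $n|\det A'|=\log n$. In this case put $T=A'^{-1}A$ and convolve the error with $\delta_{A'}$, which cannot increase its norm. Write $v'=|\det A'|$ and $k(x)=\int D^\nu\delta(x-Ty)\delta(y)\,dy$. In both cases, by a net over $(A',T)$, it suffices to show for any nonrandom function $u$ that w.h.p.

$$\sup_x\Big|\sum_lk\{A'^{-1}(x-X_l)\}-u(x)\Big|\ge c(nv'\log n)^{1/2}.\tag{6}$$

For $|T|\le1$ the functions $k$ are uniformly Lipschitz and satisfy $|k(x)|\le C(1+|x|)^{-4}$. By compactness, $\|k\|\ge c$. There are therefore disjoint balls $U$ and $U+e$, of fixed radius and in a fixed bounded set, such that $|k(-y)-k(-y-e)|\ge c$ on $U$.

Take a cube on which $f\ge c$. The least singular value of $A'$ is at most $n^{-\gamma/d}$. So, for any large constant $D$, there are $J\ge cn^{\gamma/d}/D$ points $x_j$ near the centre of the cube such that the $A'^{-1}x_j$ lie on a line with spacing $D$. The sample can be generated so that each $X_l$ has *type* $j$ with probability $cv'$, and then equals $x_j+A'(Y_l+\beta_le)$. Here $Y_l$ is uniform on $U$ and $\beta_l$ is a fair coin with values 0 and 1.

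W.h.p. every type occurs at most $Cnv'$ times. Also, at least half the types occur at least $cnv'$ times, by Chernoff's bound for the total count in each set of $\lceil J/2\rceil$ types. Condition on everything except the coins. The expression in (6) at $x_j$ is then $u_j+W_j+W_j'$, where $u_j$ is constant and $W_j,W_j'$ are Rademacher sums over type $j$ and over the other types.

The coefficients of $W_j$ are at least $c$ in absolute value. For a frequent type, divide them into $\lceil c'\log n\rceil$ nearly equal groups, with $c'$ small. By the Paley–Zygmund inequality, each group exceeds half its standard deviation with probability at least $3/32$. Hence

$$\Pr[W_j\ge c_2(nv'\log n)^{1/2}]\ge n^{-\gamma/(2d)},$$

with $c_2$ independent of $D$. The $W_j$ are independent and symmetric, so w.h.p. some $|u_j+W_j|$ reaches this level. The squared coefficients of $W_j'$ sum to at most $Cnv'D^{-8}$. For large $D$, Hoeffding's inequality keeps every $|W_j'|$ below half this level w.h.p. This proves (6). ∎

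The last preliminary result says that smoothing the bias, while leaving the random error alone, cannot appreciably increase the error.

PROPOSITION 4. *Let $A\in\mathcal A_n$, $|A'|\le1$, $0<\varepsilon\le1$ and $\xi=\xi_{n,A}$. If $u$ is $b_A$ or $\delta_{A'}*b_A$, then*

$$\Pr\big[\big|\,\|\xi+u\|-\mathbb E\|\xi+u\|\,\big|>\varepsilon s\big]\le Cn^{-c\varepsilon^2}.\tag{7}$$

*There is a bounded function $\omega$, depending on $f$, with $\omega(t)\to0$ as $t\to0$, such that*

$$\mathbb E\|\xi+\delta_{A'}*b_A\|\le\mathbb EL_n(A)+C\{\omega(|A'|)+\sigma\}s.\tag{8}$$

PROOF. Let $Z=\sup_\phi|\sum_l\phi(X_l)|$, taken over a countable class of functions bounded by $U$, and let $W\ge\mathbb E\sup_\phi\sum_l\phi^2(X_l)$. Theorem 1.4 of Talagrand (1996) gives

$$\Pr[|Z-\mathbb EZ|\ge t]\le C\exp\{-c(t/U)\log(1+tU/W)\}.$$

After rescaling, $\|\xi+u\|$ has this form with $\phi(y)=D^\nu\delta\{A^{-1}(x-y)\}-c(x)$, where $c(x)=O(v)$ and $x$ is rational. Proposition 1 applied to $(D^\nu\delta)^2$ permits $W=Cnv$. Taking $t=\varepsilon(nv\log n)^{1/2}$ proves (7).

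By convexity, the left side of (8) is at most

$$\int\mathbb E\|\xi(\cdot+z)+b_A\|\,\delta_{A'}(z)\,dz.$$

Now $\xi(\cdot+z)$ is the random error for a sample from $f_z=f(\cdot+z)$. Couple each observation maximally with one from $f$. The observations on which the samples disagree have subprobability densities $(f-f_z)_+$ and $(f_z-f)_+$. Apply Proposition 1 to these, sending all other observations to $\infty$. The mean uniform distance between the two random errors is at most $C(\|f-f_z\|^{1/2}+\sigma)s$. Integration over $z$ gives (8). ∎

**3. Choice of the window widths.** A *selector* is a window $\hat A_n\in\mathcal A$ depending only on $X_1,\ldots,X_n$. An *estimate* is any function computed from these observations; it need not be a density or the derivative of one.

THEOREM A. *Suppose* (C1) *holds and $\mathcal A$ is $\mathcal S$ or $\mathcal D$. There are estimates $\tilde g_n$ and selectors $\hat A_n$ such that, for every admissible $f$, almost surely*

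$$\limsup_{n\to\infty}\frac{\|\tilde g_n-g\|}{M_n}\le2,\qquad\limsup_{n\to\infty}\frac{L_n(\hat A_n)}{M_n}\le3,\qquad\frac{\inf_{A\in\mathcal A}L_n(A)}{M_n}\to1.$$

*If $g$ has bounded, uniformly continuous second derivatives, then also $L_n(\hat A_n)/M_n\to1$* a.s.

The first steps of the proof apply to all three families, and are used again in Section 5.

Let $n_t=\lceil\exp(t^{2/3})\rceil$. For $n_{t+1}\le n<n_{t+2}$, put $N=n_t$ and $\ell=\log N$. The first $N$ observations are used to build candidates. The next $n_{t+1}-N\asymp N\ell^{-1/2}$ are held out to test them. Call an event *negligible* if its probability is at most $\ell^C\exp(-c\ell^{1/4})$. These bounds are summable over $t$.

Choose a maximal subset $\{A_i\}$ of $\mathcal A_N$ whose distinct members satisfy

$$\max(|A_i^{-1}A_j-I|,|A_j^{-1}A_i-I|)>\ell^{-2}.$$

For $\mathcal S$ and $\mathcal D$ this grid has at most $\ell^C$ members. Put $q_i=g_{N,A_i}$, and write $\delta_i,b_i,\xi_i,v_i,s_i$ for the corresponding quantities at sample size $N$. Let the nonrandom index $o$ minimize $\mathbb EL_N(A_i)$, and let $M$ be the minimum.

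PROPOSITION 5. *For each family, $M\to0$, $M/M_n\to1$ and $|A_o|^2+s_o=O(M)$. Almost surely,*

$$L_N(A_o)/M\to1,\qquad\min_iL_N(A_i)\big/\inf_AL_n(A)\to1,$$

*and $L_n(A_i)/L_N(A_i)\to1$ along any sequence of indices with $L_N(A_i)\to0$.*

PROOF. The window $(\log n)^{-1}I$ and (2) show that $M_n\to0$ and $\inf L_n\to0$ a.s. Take windows with $L_n(A)\to0$. Proposition 3 gives $|A|^2+s=O\{L_n(A)\}$. Hence eventually $A\in\mathcal A_N$, with $\sigma\to0$, and (2) gives $\|b_A\|=O\{L_n(A)\}$. If $A_i$ is a neighbouring grid point, then (3), (4) and Proposition 2(i) with $m=N$ give

$$\|g_{n,A}-q_i\|=o\{L_n(A)\}.$$

Conversely, if $L_N(A_i)\to0$, then (4) and Proposition 3 give $\|g_{n,A_i}-q_i\|=o(s_i)=o\{L_N(A_i)\}$. Both arguments also hold in expectation. The assertion about $L_N(A_o)$ follows from (7). ∎

The candidates are combined as follows. Suppose numbers $S_{ij}$ have been found with

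$$S_{ij}+S_{ji}\ge\|q_i-q_j\|\qquad\text{for all }i,j.\tag{9}$$

Given further numbers $e_i$, put

$$a_i=\max_j(S_{ij}+e_i-e_j),\qquad\tilde g_n=\max_i(q_i-a_i),$$

and let $\hat\imath$ minimize $a_i$. The $e_i$ cancel in pairs, so $a_i+a_j\ge\|q_i-q_j\|$. It follows that $q_o-a_o\le\tilde g_n\le q_o+a_o$ and $\|q_{\hat\imath}-q_o\|\le2a_o$. Therefore

$$\|\tilde g_n-g\|\le L_N(A_o)+a_o,\qquad L_N(A_{\hat\imath})\le L_N(A_o)+2a_o.\tag{10}$$

To obtain the $S_{ij}$, let $V_{ij}=V_{ji}$ be the estimate of $g$ computed from the held-out observations with the kernel $\delta_i+\delta_j-\delta_i*\delta_j$. The reason for this choice is the identity

$$q_i-\mathbb EV_{ij}=\xi_i+\delta_j*b_i.\tag{11}$$

Let $x$ be determined by the first $N$ observations. Convolution with $\delta_j$ increases neither the $L_2$ norm nor the supremum norm. Bernstein's inequality with exponent $\ell^{1/4}$ therefore gives, outside a negligible event,

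$$|V_{ij}(x)-(\mathbb EV_{ij})(x)|\le\ell^{-1/10}(s_i+s_j).\tag{12}$$

Here the logarithm in the uniform error is an advantage: at a single point, a vanishing fraction of the sample already gives an error of smaller order.

Fix $\varepsilon>0$. For large $N$ and all $j$, one has $C\omega(|A_j|)s_o\le\frac13\varepsilon s_o+|A_j|^3$. Indeed, the first term suffices when $|A_j|$ is below a suitable constant, and the second suffices otherwise because $s_o\to0$. Combining (7), (8), (11) and (12) gives

$$|q_o(x)-V_{oj}(x)|\le M+\varepsilon s_o+\ell^{-1/10}(s_o+s_j)+|A_j|^3.\tag{13}$$

Outside a negligible event, this holds for any $\ell^C$ prescribed indices $j$ and any $\ell^C$ points determined by the first $N$ observations.

Now take $\mathcal A=\mathcal S$ or $\mathcal D$. For each pair $i,j$, choose one point maximizing $|q_i-q_j|$ and one maximizing $|q_i-2q_j+\delta_j*q_j|$. Let $\Xi$ be the set of all these points, and put

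$$S_{ij}=\max_{x\in\Xi}|q_i(x)-V_{ij}(x)|,\qquad e_i=\ell^{-1/10}s_i+|A_i|^3,\qquad\hat A_n=A_{\hat\imath}.$$

The triangle inequality gives (9). By (13), almost surely $a_o\le M+\varepsilon s_o+2e_o$ for large $N$. Since $\varepsilon$ is arbitrary, Proposition 5 gives $a_o\le M+o(M)$. The first two assertions of Theorem A follow from (10) and Proposition 5.

For the third assertion, (7) shows that $|L_N(A_i)-\mathbb EL_N(A_i)|=o(s_i)$ a.s., uniformly over the grid. At the minimizer of either quantity, Proposition 3 bounds $s_i$ by a multiple of the minimum. So $\min_iL_N(A_i)/M\to1$, and Proposition 5 applies.

Finally suppose that $g$ has bounded, uniformly continuous second derivatives. As $|A|\to0$,

$$\|\delta_A*b_A-b_A\|\le C|A|^2\|\nabla^2b_A\|=o(|A|^2).$$

If $A_j$ is a grid neighbour of $TA_o$, for a large constant $T$, it follows that

$$\|2q_j-\delta_j*q_j-g\|\le3\|\xi_j\|+\|\delta_j*b_j-b_j\|\le CT^{-1/2}M+o(M).$$

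Thus some function $2q_j-\delta_j*q_j$ is within $o(M)$ of $g$. Hence $\Xi$ contains a point at which $|q_{\hat\imath}-g|\ge L_N(A_{\hat\imath})-o(M)$. Proposition 3 and (10) give $|A_{\hat\imath}|^2+s_{\hat\imath}=O(M)$. Applying (11) and (12) at that point with $i=j=\hat\imath$ yields

$$L_N(A_{\hat\imath})-o(M)\le a_{\hat\imath}\le a_o\le M+o(M).$$

This completes the proof of Theorem A.

**4. Optimality of the constants.** Let $\mathcal X$ be the set of admissible densities vanishing outside the unit ball, with the metric $\|f-f'\|+\|D^\nu(f-f')\|$. It is complete. Contraction and mollification show that its infinitely differentiable members are dense.

THEOREM B. *Suppose* (C1) *holds and $\mathcal A$ is $\mathcal S$ or $\mathcal D$. Put $c_0=2$. For any sequence of estimates $\hat g_n$ there is a residual set of $f\in\mathcal X$ for which*

$$\limsup_{n\to\infty}\Pr\nolimits_f[\|\hat g_n-g\|>cM_n(f)]\ge\tfrac14\qquad\text{for every }c<c_0.\tag{14}$$

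*If $d\ge3$, $\mathcal A=\mathcal D$ and $\hat g_n=g_{n,\hat A_n}$ for some selectors $\hat A_n$, the same holds with $c_0=3$.*

Thus, in these cases, the constants of Theorem A cannot be lowered even in probability. In particular, Stone's theorem has no counterpart with ratio 1 for uniform error.

For fixed $n$ and $c>0$, the set of $f$ for which the probability in (14) exceeds $\frac14$ is open. This is because the law of the sample is continuous in total variation, while $M_n(f)$ is an infimum of continuous functions. By Baire's theorem it therefore suffices to prove the following.

(∗) *For every smooth $f_0\in\mathcal X$ and $0<c<c_0$, there are densities $f\in\mathcal X$ arbitrarily near $f_0$, with $n$ arbitrarily large, for which the probability in* (14) *exceeds $\frac14$.*

Fix a small $\varepsilon>0$. On the line, take a smooth $\chi$ supported in $[-1,1]$, with values in $[0,1]$ and equal to 1 near zero. Take a smooth $\psi$ supported in $[1,2]$, with integral 1 and vanishing moments of orders $1,\ldots,r$. The function $w_1=\chi-\chi*T^{-1}\psi(\cdot/T)$ has vanishing moments of orders $0,\ldots,r$.

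For large $T$, the product $w(x)=\prod_aw_1(x_a)$ takes values in $[-\varepsilon,1]$ and equals 1 near zero. Moreover $w=D^\nu\phi$, where $\phi$ is a product of compactly supported functions of one variable, each with integral zero. To *add a bump* of height $\lambda$ and width $t$ at $y$ will mean to add $\lambda t^r\phi\{(x-y)/t\}$ to $f$. This adds $\lambda w\{(x-y)/t\}$ to $g$. For fixed $n$, the effect on the law of the sample tends to zero with $t$.

Choose $x_0$ with $f_0(x_0)>0$. Below, $\lambda>0$ is small enough that all the perturbed functions lie in the given neighbourhood of $f_0$ in $\mathcal X$.

Consider first $c_0=2$. Choose $A\in\mathcal S$ with $\|\delta_A*g_0-g_0\|<\varepsilon\lambda$. Form $f_1$ by adding a bump of height $\lambda$ at $x_0$, narrow enough that $\|\delta_A*g_1-g_0\|<\varepsilon\lambda$. Then take $n$ so large that

$$M_n(f_1)<\varepsilon\lambda,\qquad\mathbb E_{f_1}\|g_{n,A}-g_0\|<\varepsilon\lambda.$$

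Form $f_2$ by adding to $f_1$ a much narrower bump of height $-2\lambda$ at $x_0$. The laws of the two samples can be made arbitrarily close, and $\|g_2-g_0\|\le(1+2\varepsilon)\lambda$. Hence

$$M_n(f_1)+M_n(f_2)\le(1+4\varepsilon)\lambda,\qquad\|g_1-g_2\|=2\lambda.$$

If $c(1+4\varepsilon)<2$, every sample satisfies $\|\hat g_n-g_a\|>cM_n(f_a)$ for $a=1$ or $a=2$. This proves (∗).

Now consider $c_0=3$. Rescale and translate $\phi$ so that it is supported where $f_0>0$, with $w=D^\nu\phi$ still bounded by 1 and equal to 1 near $x_0$. This is done before $\lambda$ is chosen. Put $\rho=\nu_1+\nu_2+\nu_3$, define $\Omega$ by $\Omega^{\rho+5/4}=n^{1/2}$, and let

$$f_*=f_0+\lambda\sum_{a=1}^3\Omega^{-\nu_a}(\partial_a^{\nu_a}\phi)\cos(\Omega x_a-\tfrac12\pi\nu_a).$$

Each added term has integral zero, and $g_*=g_0+\lambda w\sum_{a=1}^3\cos\Omega x_a+O(1/\Omega)$. For $A=\operatorname{diag}(h_1,\ldots,h_d)$, uniformly,

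$$\delta_A*g_*=\delta_A*g_0+\lambda w\sum_{a=1}^3\alpha_a\cos\Omega x_a+O(\lambda|A|+\Omega^{-1}),\tag{15}$$

where $\alpha_a=\int\delta(y)\cos(\Omega h_ay_a)\,dy$.

For $a=1,2,3$, let $A^{(a)}$ have width $\eta/\Omega$ in the two coordinates of $\{1,2,3\}\setminus\{a\}$, and width $\eta$ in all others. For these windows, $s=O\{\Omega^{\rho+1}(n^{-1}\log n)^{1/2}\}\to0$. Take $\eta$ small and then $n$ large. By (2), (15) and the Riemann–Lebesgue lemma,

$$\mathbb E_{f_*}\|g_{n,A^{(a)}}-u_a\|<\varepsilon\lambda,\qquad\text{where }u_a=g_*-\lambda w\cos\Omega x_a.$$

Choose $y_a^+$ within $O(1/\Omega)$ of $x_0$, at which the $a$th cosine is $-1$ and the other two are $+1$. Choose $y_a^-$ likewise with all signs reversed. Form $f_a$ from $f_*$ by adding extremely narrow bumps of heights $\pm2\lambda$ at $y_a^\pm$. Then $\|g_a-u_a\|\le(1+3\varepsilon)\lambda$, and so

$$M_n(f_a)\le(1+4\varepsilon)\lambda,\qquad g_a(y_a^\pm)=g_0(y_a^\pm)\pm3\lambda+o(1).$$

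The three sample laws are as close as desired to that of $f_*$. To prove (∗), it remains to show that, with $f_*$-probability tending to one,

$$\max_a\|g_{n,A}-g_a\|\ge(3-\varepsilon)\lambda\qquad\text{for all }A\in\mathcal D.\tag{16}$$

Since $\|g_a-g_*\|\le2\lambda$, only windows with $\|g_{n,A}-g_*\|<5\lambda$ need be considered. Proposition 3 gives $|A|^2+s\le C\lambda$ for these. If $h_1,h_2,h_3\le T/\Omega$ for a constant $T$, then $s\ge(\Omega/T)^{\rho+3/2}n^{-1/2}\to\infty$. Thus $\max_{a\le3}\Omega h_a\to\infty$, and $\min_a|\alpha_a|\to0$, uniformly over these windows.

At the six points $y_a^\pm$, Bernstein's inequality makes the random error $o(s)$ simultaneously over the grid for sample size $n$. By (3), it is at most $C\lambda^2+o(1)$ for all the windows concerned. The function $\delta_A*g_0-g_0$ takes the same value at $y_a^+$ and $y_a^-$, up to $O(1/\Omega)$. Take half the difference of the errors at these two points and use (15) to obtain

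$$\|g_{n,A}-g_a\|\ge\lambda\Big(3+\alpha_a-\sum_{b\ne a}\alpha_b\Big)-C\lambda^{3/2}-o(1).$$

If, say, $|\alpha_1|$ is the smallest, average over $a=2,3$. The bracket becomes $3-\alpha_1$. This gives (16) for small $\lambda$, and proves Theorem B.

**5. Choice of the orientation.** From now on $d=2$, $r=0$ and $\mathcal A=\mathcal F$. Thus $\mathcal X$ consists of the continuous densities vanishing outside the unit disc. Put $R=\int\delta^2$ and

$$\kappa=\sqrt{3/2}-\sqrt{1/2}.$$

Two further conditions are used.

(C2) $\delta$ vanishes outside the unit disc.

(C3) $\|\delta-\delta*\delta\|\le(2/3)^{1/2}R$.

Both hold for the Epanechnikov, biweight and triweight kernels, which are proportional to $(1-|x|^2)_+^p$ with $p=1,2,3$. Indeed, with $t=|x|^2$,

$$\frac\delta R=\frac{2p+1}{p+1}(1-t)_+^p,\qquad1-\frac{p(2p+1)}{4p-2}\,t\le\frac{\delta*\delta}R\le(1-t/4)_+^{2p+1}.$$

The lower bound follows from $R-\delta*\delta(x)\le\frac14t\int|\nabla\delta|^2$, and the upper bound from the inequality of the means. For $t\ge\frac12$ both ratios lie in $[0,\frac34]$. For $t\le\frac12$, convexity gives $\delta-\delta*\delta\le\frac34R$, while $\delta\ge\frac7{32}R$ gives $\delta*\delta-\delta\le\frac{25}{32}R$.

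THEOREM C. *Let $d=2$, $r=0$ and $\mathcal A=\mathcal F$, and suppose* (C1) *and* (C2) *hold. For every $c>2+\kappa$ there are estimates $\tilde f_n$ such that, for every $f\in\mathcal X$,*

$$\limsup_{n\to\infty}\|\tilde f_n-f\|/M_n\le c\qquad\text{a.s.}$$

*If* (C3) *also holds, then every sequence of estimates satisfies* (14) *with $c_0=2+\kappa$, for a residual set of $f\in\mathcal X$.*

The comparison here is with $M_n$ only. For this family it is not claimed that $\inf_AL_n(A)/M_n\to1$.

To prove the first part, keep the notation of Section 3. Fix a small $\varepsilon>0$ and delete the grid windows with $s_i>\varepsilon$; eventually $A_o$ is retained. In this proof $C$ depends only on $\delta$, while $c$ and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $f$ and $\varepsilon$. Put

$$\tau_i=(Nv_i)^{-1/2},\qquad\Lambda_i=\log(1/v_i),\qquad\varphi=(2Rf)^{1/2},\qquad\varphi_i^2(x)=2\int\delta^2(y)f(x-A_iy)\,dy.$$

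Then $s_i=\tau_i\ell^{1/2}$, $\Lambda_i\le\ell$ and $2\operatorname{var}\xi_i\le\tau_i^2\varphi_i^2$. Also $\|\varphi_i-\varphi\|\le\omega_1(|A_i|)$, where $\omega_1$ is the modulus of continuity of $\varphi$.

The difference between two windows is measured by

$$K_{ij}=\frac{\det(A_iA_i^T+A_jA_j^T)^{1/2}}{\min(v_i,v_j)}\le\frac2{\min(v_i,v_j)}.$$

Call the pair *close* if $K_{ij}\le\ell$, and *separated* otherwise. Put $T_{ij}=\min\{2\log K_{ij},\max(\Lambda_i,\Lambda_j)\}$. For every $i$,

$$\sum_je^{-T_{ij}}\le\sum_j(K_{ij}^{-2}+v_j)\le\ell^C.\tag{17}$$

To see this, let $Q$ be $I$ or $A_i$, and write $Q^{-1}A_j=O\operatorname{diag}(a,b)O'$ with $O,O'$ orthogonal and $N^{-1}\le b\le a\le N$. Two grid members with $a/b\le x$ cannot agree to within a small multiple of $\ell^{-2}$ in $\log a$, $\log b$ and $O'$, and of $\ell^{-2}/x$ in $O$. So there are at most $x\ell^C$ such members. Dyadic summation gives $\sum_jb/a\le\ell^C$. Finally, $v_j\le b/a$ when $Q=I$. When $Q=A_i$, one has $K_{ij}^2\ge a^2/\min(1,ab)^2\ge a/b$. This proves (17).

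In particular, at most $\ell^C$ windows are close to $A_o$, and (13) can be used for these. There may be too many separated windows to test on the held-out sample. They are dealt with by means of weights, which record how the large values of the bias are spread over the plane.

Let $G$ be the density proportional to $(1+|x|)^{-3}$, and let $G_i=G_{A_i}$. Let $\mathcal W_i$ consist of the functions $1+G_i*\mu$, and $\mathcal W_{ij}$ of the functions $1+G_i*G_j*\mu$, where $\mu$ is a probability measure. Thus $\mathcal W_{ij}\subset\mathcal W_i\cap\mathcal W_j$. A weight $p\in\mathcal W_i$ satisfies $p(x+A_iy)\le(1+|y|)^3p(x)$. Moreover,

$$\|G_i*G_j\|\le C/\{K_{ij}\min(v_i,v_j)\}.\tag{18}$$

For (18), change coordinates so that $A_i=I$ and $A_j=\operatorname{diag}(a,b)$, and bound $G$ by $C\prod_{k=1}^2(1+|x_k|)^{-3/2}$. The convolution is then at most $C\min(1,1/a)\min(1,1/b)$.

For $p\in\mathcal W_i$ put $\zeta_{i,p}=[\log\{C_0/(v_ip)\}]^{1/2}$. For a large absolute constant $C_0$, one has $1\le\zeta_{i,p}^2\le\ell+C$. By (18), one also has $\zeta_{j,p}^2\ge\log K_{ij}\ge\frac12T_{ij}$ whenever $p\in\mathcal W_{ij}$ and $v_j\le v_i$. The function $(z^2+T)^{1/2}-z$ decreases in $z$, and equals $\kappa T^{1/2}$ at $z^2=T/2$. Hence, for such $p,i,j$,

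$$(\zeta_{j,p}^2+T_{ij})^{1/2}\le\zeta_{j,p}+\kappa\Lambda_j^{1/2}.\tag{19}$$

This is where $\kappa$ enters. Since $e^{-z^2}$ is convex for $z\ge1$ and $\delta\le CG$, Jensen's inequality also gives, for any $i,j$ and $p\in\mathcal W_i$,

$$\delta_j*\zeta_{i,p}\ge\zeta_{i,G_j*p}-C.\tag{20}$$

The next result is a form of the law of the logarithm in the presence of bias.

PROPOSITION 6. *For large $N$ there is a nonrandom $p_o\in\mathcal W_o$ such that, everywhere,*

$$|b_o|+\tau_o\varphi\,\zeta_{o,p_o}\le M+2\varepsilon s_o.$$

*Moreover $\tau_o\|\varphi\|\Lambda_o^{1/2}\le M+3\varepsilon s_o$ and $s_o\le CM$.*

PROOF. Omit the index $o$. In each cell $y+A[0,1]^2$, $y\in A\mathbf Z^2$, let $x_y$ maximize $|b|$. Let $\pi_y$ be the probability that the absolute error at $x_y$ exceeds $M+\varepsilon s$ when the number of observations is Poisson with mean $N$, the divisor in (1) remaining $N$.

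The cells fall into 16 classes within which these events are independent. By (7), $L_N\le M+\varepsilon s$ with probability at least $\frac12$. The Poisson variable equals $N$ with probability at least $cN^{-1/2}$. So $\prod(1-\pi_y)\ge cN^{-1/2}$ within each class, and $\sum\pi_y\le16\ell$. Choose a probability measure $\mu$ giving mass at least $\pi_y/(16\ell)$ to $x_y$, and put $p=1+G_A*\mu$.

On cells with $\varphi(x_y)<\varepsilon$ the first assertion follows from $\|b\|\le M$. On the others define $t_y$ by

$$|b(x_y)|+\tau\varphi(x_y)t_y^{1/2}=M+\varepsilon s,$$

so that $t_y\ge c\ell$. It suffices to show that $\zeta^2\le t_y+o(\ell)$ on the cell, and this is automatic if $t_y>\ell$.

Otherwise use Kolmogorov's lower exponential inequality (Stout (1974), Theorem 5.2.2). It states that a sum of independent centred variables bounded by $\eta$, with total variance 1, exceeds $x$ with probability at least $\exp\{-\frac12x^2(1+o(1))\}$ when $x\to\infty$ and $\eta x\to0$. It extends to Poisson sums by passage to the limit. Since $s\to0$ and $|A|\to0$, it gives $\pi_y\ge\exp\{-t_y-o(\ell)\}$. As $vp\ge c\pi_y/\ell$ on the cell, the first assertion follows.

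Any fixed disc contains a point with $p=O(1)$. Taking a small disc about a maximum of $\varphi$ gives the second assertion. If $v\le N^{-1/6}$, it implies the third for small $\varepsilon$, because $\|\varphi\|^2\ge2R/\pi$. If $v>N^{-1/6}$, then $s=o(|A|^2)=o(M)$. ∎

A corresponding upper bound for the random error is needed. Put $\eta=\varepsilon/(1+\|f\|)$. Consider the cells $Q_y=y+A_j[0,\eta]^2$, $y\in\eta A_j\mathbf Z^2$, which meet the disc of radius 2. Outside them $\xi_j=0$. By Proposition 1, and because $s_j\le\varepsilon$, w.h.p. $\xi_j$ varies by at most $C\varepsilon s_j$ on each cell. Also $\varphi_j$ varies there by at most $C\varepsilon$, and $\zeta_{j,p}$ by at most $C$.

For $p\in\mathcal W_j$ one has $\sum_y\exp\{-\zeta_{j,p}^2(y)\}\le C\eta^{-2}$. Bernstein's inequality with exponent $\zeta_{j,p}^2(y)+T+c\ell$ therefore gives, uniformly over $j$, $p\in\mathcal W_j$ and $0\le T\le\ell$,

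$$\sum_y\Pr\big[|\xi_j(y)|>\tau_j\varphi_j(y)\{\zeta_{j,p}^2(y)+T\}^{1/2}+C\varepsilon s_j\big]\le e^{-T}N^{-c}.\tag{21}$$

Label each separated pair so that $v_j\le v_i$, breaking ties arbitrarily. Put

$$\theta=1-\tau_i/\tau_j,\qquad u=q_i-\delta_j*q_i,\qquad Z_p=\zeta_{j,p}+\kappa\Lambda_j^{1/2}.$$

For bounded functions $w$ define

$$\Psi(w)=\inf_{p\in\mathcal W_{ij}}\big\|\,|w|+\theta\tau_j\varphi_jZ_p\big\|.$$

This functional is 1-Lipschitz. The next result shows that it controls the random error of $q_j$ even when the weight is chosen after looking at $u$.

PROPOSITION 7. *Outside a negligible event, every separated pair with $i=o$ satisfies*

$$\big\|\,|u|+\theta|\xi_j|\,\big\|\le\Psi(u)+C\varepsilon s_j.$$

PROOF. Put $Y_y(w)=\Psi(w)-\sup_{Q_y}|w|$ and $F_y(x)=\Pr[\theta|\xi_j(y)|>x]$. Apply (19) and (21) to a weight which nearly attains $\Psi(w)$. For a suitable $C_1$ and *every* bounded $w$, this gives

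$$\sum_yF_y\{Y_y(w)+C_1\varepsilon s_j\}\le e^{-T_{ij}}N^{-c}.\tag{22}$$

Fix $y$, and let $E$ be the ellipse $\{x:|A_j^{-1}(x-y)|\le1\}$. Replace each observation in $E$ by a fresh one from $f$ conditioned on $E^c$. The modified sample is independent of $\xi_j(y)$. Let $\xi_i^y$ be its kernel estimate with window $A_i$, centred at its mean, and put

$$u^y=\mathbb Eu+\xi_i^y-\delta_j*\xi_i^y.$$

For the deleted observations, (18) gives

$$\int_E\delta^2\{A_i^{-1}(x-z)\}f(z)\,dz=O(v_iv_j\|G_i*G_j\|)=O(v_i/K_{ij}).$$

The added observations have subprobability density $O(v_j)=O(1/K_{ij})$, so the same bound holds for them. By Proposition 1, w.h.p.

$$\|u-u^y\|\le2\|\xi_i-\xi_i^y\|=O\{s_i(K_{ij}^{-1/2}+s_i)\}=o(s_j).$$

Using independence and then this bound,

$$\begin{aligned}\Pr[\theta|\xi_j(y)|>Y_y(u^y)+(C_1+1)\varepsilon s_j]&=\mathbb EF_y\{Y_y(u^y)+(C_1+1)\varepsilon s_j\}\\&\le\mathbb EF_y\{Y_y(u)+C_1\varepsilon s_j\}+N^{-B}.\end{aligned}$$

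Sum over $y$ using (22), and over $j$ using (17). Outside a negligible event, $\theta|\xi_j(y)|\le Y_y(u)+(C_1+2)\varepsilon s_j$ for all $j$ and $y$. The bound on the variation of $\xi_j$ within cells finishes the proof. ∎

The estimate can now be defined. For a close pair, let $x_{ij}=x_{ji}$ maximize $|q_i-q_j|$, and put $S_{ij}=|q_i(x_{ij})-V_{ij}(x_{ij})|$. For a separated pair, labelled as above, put

$$S_{ji}=\hat\Psi(u),\qquad S_{ij}=\|q_i-q_j\|-\hat\Psi(u).$$

Here $\hat\Psi$ is $\Psi$ with $f$ replaced, in $\varphi_j$, by the kernel estimate with window $\ell^{-1}I$. That estimate is uniformly consistent, so $|\hat\Psi-\Psi|=o(s_j)$ a.s., uniformly over pairs. Condition (9) holds. Let $\tilde f_n$ be the combination of Section 3 with $e_i=\varepsilon^{1/2}s_i+|A_i|^3$.

Consider a separated pair containing $o$, and let $o'$ be its other member. Take $p=G_{o'}*p_o\in\mathcal W_{ij}$. Since $\zeta_{i,p}\le\zeta_{j,p}$, relations (17), (19) and (21) show that, outside a negligible event, all such pairs satisfy

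$$|\xi_i|\le\tau_i\varphi_iZ_p+C\varepsilon s_i,\qquad|\xi_j|\le\tau_j\varphi_jZ_p+C\varepsilon s_j.\tag{23}$$

Proposition 1 and (18) give $\|\delta_j*\xi_i\|=O(s_jK_{ij}^{-1/2})=o(s_j)$ w.h.p. Write $\mathcal E$ for any quantity bounded by $C\varepsilon s_j+Cs_o\omega_1(|A_o|+|A_{o'}|)$. Convolving the inequality of Proposition 6 with $\delta_{o'}$, and using (20) and the bound on $\tau_o\|\varphi\|\Lambda_o^{1/2}$, gives

$$|\delta_{o'}*b_o|+\tau_o\varphi Z_p\le(1+\kappa)M+\mathcal E.\tag{24}$$

When $o=i$, this step replaces $v_i$ by $v_j$ in $\zeta$ and $\Lambda$. The cost is $O[\tau_i\{\log(v_i/v_j)\}^{1/2}]=O(\tau_j)=o(s_j)$.

Suppose first that $o=j$. Since $u=\xi_i-\delta_i*b_j-\delta_j*\xi_i$ and $\theta\tau_j=\tau_j-\tau_i$, relations (23) and (24) give

$$S_{ji}\le\big\|\,|\delta_i*b_j|+\tau_j\varphi Z_p\big\|+\mathcal E\le(1+\kappa)M+\mathcal E.$$

Suppose next that $o=i$. Since $q_i-q_j=u-\xi_j+\delta_j*b_i+\delta_j*\xi_i$,

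$$\|q_i-q_j\|\le\big\|\,|u|+\theta|\xi_j|\,\big\|+\big\|\,|\delta_j*b_i|+(\tau_i/\tau_j)|\xi_j|\,\big\|+o(s_j).$$

Proposition 7 bounds the first term, and (23) and (24) bound the second. Thus $S_{ij}\le(1+\kappa)M+\mathcal E$.

For small $\varepsilon$ and large $N$, the argument preceding (13) gives $\mathcal E\le e_o+e_{o'}$. Together with (13) for close pairs, this shows that $a_o\le(1+\kappa)M+2e_o$. By (10) and Propositions 5 and 6,

$$\limsup_{n\to\infty}\|\tilde f_n-f\|/M_n\le2+\kappa+C\varepsilon^{1/2}\qquad\text{a.s.},$$

which proves the first part of Theorem C.

For the second part it suffices to verify (∗). The construction makes a small round hollow in $f_0$, which the data reveal. It then passes through the hollow a thin ridge, which they do not.

Let $f_0$ be smooth with a maximum at $x_0$. Now write $\ell=\log n$, and put

$$\lambda=H=\ell^{-1},\qquad v=2Rf_0(x_0)\ell/(n\lambda^2),\qquad h=v/H,\qquad\rho=(v\ell)^{1/2}.$$

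Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on the unit disc and zero outside the disc of radius 2. Let $f_1$ be the density proportional to $f_0-w$, where

$$w(x)=(1-2^{-1/2})\lambda\,\chi\{(x-x_0)/\rho\}.$$

The window $\rho\ell^{-1/4}I$ and (2) give $M_n(f_1)=o(\lambda)$.

Consider ellipses with semi-axes $H$ and $h$, whose angles are the multiples of $\ell^2h/H$ in $[0,1]$. For each angle take centres at spacing $3h$ on the line through $x_0$ in the direction of the minor axis, within distance $\rho/2$ of $x_0$. There are $J=n^{3/2+o(1)}$ ellipses. For the $a$th, with centre $y_a$ and window $A_a$, put

$$f^{(a)}=(1-m)f_1+m\,\delta_{A_a}(\cdot-y_a),\qquad m=\beta\lambda v/R,$$

where $0<\beta<(3/2)^{1/2}$ is fixed.

The average of the sample laws under the $f^{(a)}$ approaches the law under $f_1$ in total variation. To prove this, let $W_a$ be the likelihood ratios. Parallel ellipses are disjoint, and the others overlap in area $O(v/\ell^2)$. Hence, for $a\ne b$,

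$$\mathbb E_{f_1}W_aW_b=\Big\{1+\int(f^{(a)}-f_1)(f^{(b)}-f_1)/f_1\Big\}^n\le e^{O(1/\ell)}.$$

Also $f^{(a)}/f_1=1+O(\lambda)$ and $n\int(f^{(a)}-f_1)^2/f_1\sim2\beta^2\ell$. Under $f^{(a)}$, therefore, $\log W_a$ has mean $\{\beta^2+o(1)\}\ell$ and variance $O(\ell)$. Since $\beta^2<3/2$, the variable

$$W=J^{-1}\sum_aW_a1[W_a\le J/\ell]$$

satisfies $\mathbb E_{f_1}W\to1$ and $\mathbb E_{f_1}W^2\le\ell^{-1}+e^{O(1/\ell)}$. Thus $W\to1$ in mean, and so does $J^{-1}\sum W_a$, as required.

Let $E_a$ be the $a$th ellipse doubled about its centre. Two further changes are made to $f^{(a)}$. First add $w(x)\chi\{\frac12A_a^{-1}(x-y_a)\}$, which fills in the hollow on $E_a$. Since $\delta_{A_a}*f_1=f_0+o(\lambda)$, the bias for the window $A_a$ is now

$$\beta\lambda R^{-1}(\delta*\delta-\delta)\{A_a^{-1}(x-y_a)\}+o(\lambda)\qquad\text{on }E_a.$$

By (C3), its absolute value is at most $\lambda+o(\lambda)$. Second, add an extremely narrow nonnegative peak which raises the value at $y_a$ to $f_0(y_a)+(\beta+1)\lambda$. This brings the bias at $y_a$ to $-\lambda+o(\lambda)$ and preserves the bound. The two changes add mass $O(h\rho)=o(1/n)$. After normalization they give a density $f_a'\in\mathcal X$ whose sample law is within $o(1)$ of that of $f^{(a)}$, and

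$$\|f_a'-f_0\|\to0,\qquad\|f_a'-f_1\|\ge\{2+\beta-2^{-1/2}-o(1)\}\lambda.\tag{25}$$

The argument for (21) shows that, on a set covered by $n^{\alpha+o(1)}$ translates of $E_a$, the random error for $A_a$ has mean supremum at most $\{\alpha^{1/2}+o(1)\}\lambda$. There are three regions to consider. Up to $o(\lambda)$, the bounds are as follows.

| Region | $\alpha$ | Absolute bias | Random error |
|---|---|---|---|
| $E_a$ | $0$ | $\lambda$ | $0$ |
| Rest of the hollow | $1/2$ | $(1-2^{-1/2})\lambda$ | $2^{-1/2}\lambda$ |
| Rest of the disc of radius 2 | $1$ | $0$ | $\lambda$ |

These bounds hold together with probability tending to one, and (2) controls the exceptional event. Hence $M_n(f_a')\le\lambda+o(\lambda)$, uniformly in $a$.

Given $c<2+\kappa$, choose $\beta$ so that $c<2+\beta-2^{-1/2}$. Let $\hat f_n$ be any estimate, and let $\Gamma$ be the event $\|\hat f_n-f_1\|\le cM_n(f_1)$. If $\Pr_{f_1}\Gamma<\frac34$, then $f_1$ serves in (∗). Otherwise, for large $n$, some $f_a'$ gives $\Gamma$ probability greater than $\frac14$. On $\Gamma$ the estimate is within $o(\lambda)$ of $f_1$, so (25) gives $\|\hat f_n-f_a'\|>cM_n(f_a')$. This proves (∗) and completes the proof of Theorem C.
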